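# Strong Convergence of the Multipliers in Primal-Dual Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** On convex problems, the multipliers of the primal-dual risk minimization algorithm of Kouri and Surowiec converge weakly in $L^2$. We investigate when they converge strongly. Consider a convex problem with a saddle point, an atomless probability space, and any closed, convex, monotonic, law-invariant risk functional. We prove convergence in $L^q$ for all $q<2$ if the decision is finite dimensional, if the optimal loss has a continuous distribution, or if the derivative of the loss is Gaussian. Convergence holds in $L^2$ when the risk envelope has uniformly integrable squares, as it does for the average value-at-risk. For the expected positive part, the underlying condition is also necessary. In contrast, given any law-invariant coherent risk measure other than the mean and any bound on the growth of the penalties, we construct a strongly convex problem in $\ell^2$ on which no subsequence of the multipliers converges in probability. The same failure occurs in a Poisson control problem and for the projected Landweber iteration with bound constraints. Finally, for bounded risk spectra, an optimal loss with bounded density and exact subproblem solves, we obtain explicit rates whose order for the multipliers is sharp.

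**Keywords** Risk-Averse Optimization, Law Invariance, Method of Multipliers, Proximal Point Algorithm, Strong Convergence

**Mathematics Subject Classification (2020)** 49M29, 65K10, 90C15, 90C25, 65J20

## 1 Introduction.

Risk-averse decisions are often computed from a problem of the form

$$\min_{x\in\mathcal X_{\rm ad}}\{g(x)+\Phi(G(x))\},\tag{P}$$

where $g$ is a deterministic cost, $G(x)$ is a random loss and $\Phi$ measures its risk. Since $\Phi$ is typically nonsmooth, Kouri and Surowiec [13] proposed a method of multipliers for (P) built on the smoothing technique of [12]. It has since been extended to equality-constrained problems [1]. The multipliers $\lambda_k$ are random variables. For a coherent risk measure they are probability densities, and their limit is the worst-case weighting of the scenarios.

For convex problems, $\{\lambda_k\}$ converges weakly in $L^2$ [13, Th. 2]. This leaves room for weights that oscillate forever and never identify the critical scenarios. To motivate their penalty update, Kouri and Surowiec pass to finitely many scenarios, where the weak and strong topologies agree [13, Sect. 6]. General theory does not close the gap. The multipliers are proximal point iterates [17], and these need not converge in norm [10]. The classical sufficient conditions are a Lipschitz inverse [18], an odd operator [8], or a solution set with interior [14]. None is available for general risk-averse problems.

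We show that law invariance of $\Phi$ supplies the missing compactness, up to one explicit obstruction. Our results concern convex problems with a saddle point on an atomless probability space.

1. **Convergence.** If $\Phi$ is law invariant, oscillation can persist only if there is an event on which the optimal loss is constant and the linearized loss can reproduce the oscillation (Theorem 1). This is impossible for finitely many decision variables, continuously distributed optimal losses, and Gaussian derivatives. In these cases the multipliers converge in $L^q$ for $q<2$, and in $L^2$ under uniform integrability (Theorem 2). We assume no uniqueness, strict complementarity or error bound. We also allow $\Phi$ to be extended valued and not positively homogeneous, two extensions proposed in [13, Sect. 8].

2. **Failure.** For any prescribed bound on the penalty growth, strong convergence can fail for every law-invariant coherent risk measure except the mean. For the expected positive part, our obstruction gives an exact criterion (Theorem 3). For the average value-at-risk, failure occurs without constraints on the decision (Theorem 4 and Corollary 1). Without law invariance, it occurs even when there is only one feasible decision (Proposition 2).

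3. **Rates.** For a bounded risk spectrum, an optimal loss with bounded density and exact solves, the squared multiplier error is at most an explicit constant divided by the sum of the penalties. This order is attained for the average value-at-risk when the losses are uniformly Lipschitz in finitely many uniform random inputs (Theorem 5).

Our convergence proof combines two classical ideas. Weak convergence to an extreme point is strong [20], and a Fejér monotone sequence converges when its target set has interior [14]. The new observation is that, under law invariance, an oscillation itself creates a substitute for the interior. A related result is the norm convergence of alternating projections between a lattice cone and a hyperplane [4]. Our counterexamples follow a chain of circular arcs, an idea used by Baillon [3] and Hundal [11]; see also [5]. Those examples rely on specially designed functions or cones, whereas here the risk envelope is prescribed and the cost is quadratic. In particular, we show that Eicke's weak convergence theorem for the projected Landweber iteration [9] cannot be upgraded to norm convergence for plain bound constraints and an injective compact operator. The rate argument adapts growth estimates from bang-bang control [15,16].

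The paper proceeds as follows. Section 2 states the assumptions, and Section 3 describes the algorithm and its dual sequence. Section 4 proves convergence, Section 5 constructs the counterexamples, and Section 6 derives the rates. Section 7 discusses limitations.

## 2 Problem Formulation and Assumptions.

Throughout, $(\Omega,\mathcal F,\mathbb P)$ is atomless and $\mathcal Y:=L^2(\Omega,\mathcal F,\mathbb P)$. We write $\langle X,Z\rangle:=\mathbb E[XZ]$, $\|\cdot\|$ for the norm of $\mathcal Y$, $\|\cdot\|_q$ for the $L^q$ norm, and $\rightharpoonup$ for weak convergence in $\mathcal Y$.

**Assumption 1** *The set $\mathcal X_{\rm ad}$ is a nonempty convex subset of a Banach space $\mathcal X$, the function $g:\mathcal X\to\mathbb R$ is convex, and $G:\mathcal X\to\mathcal Y$ is convex for the almost sure ordering.*

**Assumption 2** *The functional $\Phi:\mathcal Y\to(-\infty,\infty]$ is proper, closed, convex and monotonic.*

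By monotonicity, every element of the domain of the conjugate $\Phi^*$ is nonnegative. The Lagrangian and the dual function are

$$\ell(x,\theta):=g(x)+\langle\theta,G(x)\rangle-\Phi^*(\theta),\qquad v(\theta):=\inf_{x\in\mathcal X_{\rm ad}}\ell(x,\theta).$$

**Assumption 3** *The Lagrangian has a saddle point on $\mathcal X_{\rm ad}\times\mathcal Y$.*

We fix a solution $\bar x$ of (P) and call $Y:=G(\bar x)$ the optimal loss. The set of maximizers of $v$ is then

$$\mathfrak S=\{\theta\in\partial\Phi(Y)\mid \bar x\text{ minimizes }g+\langle\theta,G(\cdot)\rangle\text{ over }\mathcal X_{\rm ad}\}.\tag{1}$$

We use the following minimax theorem [2, Sect. 6.2]. If a real function on a product of convex sets is convex in $x$, concave in $\theta$, and has weakly compact upper level sets in $\theta$, then $\inf_x\sup_\theta=\max_\theta\inf_x$. In [13], $\Phi$ is the support function of a closed, convex, bounded set $\mathfrak A$ of nonnegative random variables, the *risk envelope*. In that case $\Phi^*$ is the indicator function of $\mathfrak A$, and Assumption 3 holds whenever (P) has a solution.

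The functional $\Phi$ is *law invariant* if $\Phi(X)$ depends only on the distribution of $X$. We write $V\preceq Z$ for the convex order, meaning that $\mathbb E[\phi(V)]\le\mathbb E[\phi(Z)]$ for all closed convex $\phi$. Equivalently, the means agree and $\mathbb E[(V-s)_+]\le\mathbb E[(Z-s)_+]$ for all $s\in\mathbb R$. The conjugate of a law-invariant $\Phi$ is law invariant and respects this order [7]:

$$\theta'\preceq\theta\quad\Longrightarrow\quad\Phi^*(\theta')\le\Phi^*(\theta).\tag{2}$$

We also need the elementary comparison

$$\mathbb E[V]=\mathbb E[Z]=0,\quad |V|\le\mathbb E[(Z)_+]\ \text{a.s.}\quad\Longrightarrow\quad V\preceq Z.\tag{3}$$

To see this, put $\delta=\mathbb E[(Z)_+]=\mathbb E[(-Z)_+]$. For $s\ge0$ we have $\mathbb E[(\pm V-s)_+]\le(\delta-s)_+\le\mathbb E[(\pm Z-s)_+]$. Since the means agree, the inequality with the lower sign covers the negative thresholds.

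## 3 The Primal-Dual Algorithm and Its Dual Sequence.

The augmented Lagrangian is

$$L(x,\lambda,r):=\max_{\theta\in\mathcal Y}\Big\{\ell(x,\theta)-\frac1{2r}\|\theta-\lambda\|^2\Big\}.\tag{4}$$

**Algorithm 1** Primal-Dual Risk Minimization [13]

Given $\lambda_0\in\mathcal Y$, $\underline r>0$ and tolerances $\epsilon_k\ge0$ with $\sum_k\epsilon_k<\infty$, repeat for $k=0,1,\dots$:

1. Choose $r_k\ge\underline r$.
2. Compute $x_{k+1}\in\mathcal X_{\rm ad}$ with $L(x_{k+1},\lambda_k,r_k)\le\inf_{\mathcal X_{\rm ad}}L(\cdot,\lambda_k,r_k)+\epsilon_k^2/(2r_k)$.
3. Let $\lambda_{k+1}$ be the maximizer in (4) at $(x_{k+1},\lambda_k,r_k)$.

For a support function, step 3 is the projection $\lambda_{k+1}=\mathbf P_{\mathfrak A}(\lambda_k+r_kG(x_{k+1}))$. We denote the exact proximal point by

$$\pi_k:=\operatorname*{arg\,max}_{\theta\in\mathcal Y}\Big\{v(\theta)-\frac1{2r_k}\|\theta-\lambda_k\|^2\Big\}.$$

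The first lemma collects standard facts; compare [17] and [13, Th. 2].

**Lemma 1** *Let Assumptions 1–3 hold. Then $\|\lambda_{k+1}-\pi_k\|\le\epsilon_k$, the sequence $\{\lambda_k\}$ converges weakly to some $\bar\lambda\in\mathfrak S$, and*

$$\limsup_{k\to\infty}\Phi^*(\pi_k)\le\Phi^*(\bar\lambda).\tag{5}$$

*If $\epsilon_k=0$, then $x_{k+1}$ minimizes $\ell(\cdot,\lambda_{k+1})$ over $\mathcal X_{\rm ad}$.*

*Proof* Let $\ell_k(x,\theta)$ be the expression maximized in (4) at $(\lambda_k,r_k)$. The minimax theorem and strong concavity in $\theta$ give

$$\inf_xL(x,\lambda_k,r_k)=\inf_x\ell_k(x,\pi_k)\le\ell_k(x_{k+1},\pi_k)\le L(x_{k+1},\lambda_k,r_k)-\frac{\|\lambda_{k+1}-\pi_k\|^2}{2r_k}.$$

This proves the first and last claims. By [18, Th. 1], proximal point iterates with summable errors and step sizes bounded away from zero converge weakly to a solution if one exists, and their successive differences tend to zero. Hence $\pi_k\rightharpoonup\bar\lambda$ and $\|\pi_k-\lambda_k\|\to0$. Since $(\pi_k-\lambda_k)/r_k$ is a supergradient of $v$ at $\pi_k$,

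$$\ell(\bar x,\bar\lambda)=v(\bar\lambda)\le v(\pi_k)+o(1)\le\ell(\bar x,\pi_k)+o(1).$$

Together with $\langle\pi_k,Y\rangle\to\langle\bar\lambda,Y\rangle$, this yields (5). □

The weak convergence is uniform over bounded sets of directions along which the limit can be moved both ways within $\mathfrak S$.

**Lemma 2** *Let Assumptions 1–3 hold and set $\mathcal H:=\{h\in\mathcal Y\mid\|h\|\le1,\ \bar\lambda\pm h\in\mathfrak S\}$. Then*
$$\sup_{h\in\mathcal H}|\langle\lambda_k-\bar\lambda,h\rangle|\to0.$$

*Proof* Put $z_k=\lambda_k-\bar\lambda$ and $E_k=\sum_{i\ge k}\epsilon_i$. Proximal maps are nonexpansive and fix $\mathfrak S$, so

$$\|z_j-h\|\le\|z_k-h\|+E_k\qquad\forall\,j\ge k,\ h\in\mathcal H.$$

Taking $h=0$ shows that $\|z_k\|$ has a limit $d$. Since $z_j\rightharpoonup0$, we have $\|z_j-h\|^2\to d^2+\|h\|^2$. Squaring the inequality and letting $j\to\infty$ gives

$$2\langle z_k,h\rangle\le\|z_k\|^2-d^2+CE_k,$$

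with $C$ independent of $k$ and $h$. The right-hand side tends to zero, and $\mathcal H=-\mathcal H$. □

## 4 Convergence Analysis.

We first show that a law-invariant functional cannot distinguish a persistent oscillation from any smaller perturbation of mean zero on the same event.

**Lemma 3** *Let $\Phi$ be law invariant and satisfy Assumption 2. Suppose $\theta_k\rightharpoonup\bar\theta$ and $|\theta_k-\bar\theta|\rightharpoonup\rho$. Let $c>0$, and let $B$ be an event of positive probability on which $\rho\ge6c$ and $\bar\theta$ takes values in an interval of length $c$. Then*

$$\Phi^*(\bar\theta+h)\le\liminf_{k\to\infty}\Phi^*(\theta_k)\qquad\text{whenever }|h|\le c\,1_B\text{ and }\mathbb E[h]=0.$$

*Proof* Write $\mathbb E_B$ for the expectation conditional on $B$, and let $\mu_k=\mathbb E_B[\theta_k]$ and $\mu=\mathbb E_B[\bar\theta]$. Then $\mu_k\to\mu$, and $|\bar\theta-\mu|\le c$ on $B$. For large $k$,

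$$2\,\mathbb E_B[(\theta_k-\mu_k)_+]=\mathbb E_B|\theta_k-\mu_k|\ge\mathbb E_B|\theta_k-\bar\theta|-c-|\mu_k-\mu|\ge4c.$$

The variable $V=\bar\theta-\mu+h$ satisfies $\mathbb E_B[V]=0$ and $|V|\le2c$ on $B$. Applying (3) under $\mathbb P(\cdot\mid B)$, we obtain

$$\theta_k':=\theta_k1_{\Omega\setminus B}+(\mu_k+V)1_B\preceq\theta_k.$$

Thus $\Phi^*(\theta_k')\le\Phi^*(\theta_k)$ by (2). Since $\theta_k'\rightharpoonup\bar\theta+h$, the claim follows from weak lower semicontinuity. □

To state the main result, we need two notions. A linear map $T:\mathcal X\to\mathcal Y$ is a *linearization* at $(\bar x,\bar\lambda)$ if, for all $x\in\mathcal X_{\rm ad}$,

$$T(x-\bar x)\le G(x)-Y\quad\text{and}\quad g(x)-g(\bar x)+\langle\bar\lambda,T(x-\bar x)\rangle\ge0.\tag{6}$$

If $G$ is Gâteaux differentiable at $\bar x$, then convexity and (1) show that $G'(\bar x)$ is a linearization.

A subspace $W\subseteq\mathcal Y$ *oscillates on an event $B$* if there are $w_j\in W$ and $e_j\in\mathcal Y$, with the $e_j$ vanishing off $B$ and bounded below by a common constant, such that

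$$e_j\rightharpoonup0,\qquad\inf_j\|e_j\|_1>0,\qquad\mathbb E[|e_j-w_j|1_B]\to0.\tag{7}$$

It *oscillates boundedly* on $B$ if, in addition, $\sup_j\|e_j\|_\infty<\infty$.

**Theorem 1** *Let Assumptions 1–3 hold and let $\Phi$ be law invariant. Suppose the multipliers of Algorithm 1 do not converge in $L^1$. Then there is an event $B$ of positive probability such that*

1. *the optimal loss $Y$ is a.s. constant on $B$;*
2. *the range of every linearization at $(\bar x,\bar\lambda)$ oscillates on $B$, and does so boundedly if $\operatorname{dom}\Phi^*$ is bounded in $L^\infty$.*

*Proof* By Lemma 1, $\{\pi_k\}$ does not converge to $\bar\lambda$ in $L^1$. Along a subsequence we therefore have $|\pi_{k_j}-\bar\lambda|\rightharpoonup\rho$ with $\mathbb E[\rho]>0$. Choose $c\in(0,1]$ with $\mathbb P(\rho\ge6c)>0$. Then choose an event $B\subseteq\{\rho\ge6c\}$ of positive probability on which $\bar\lambda$ lies in an interval of length $c$.

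Let $|h|\le c1_B$ and $\mathbb E[h]=0$. Since $Y\in\partial\Phi^*(\bar\lambda)$, Lemma 3 and (5) give

$$\langle Y,h\rangle\le\Phi^*(\bar\lambda+h)-\Phi^*(\bar\lambda)\le0.$$

The same holds for $-h$, so both inequalities are equalities. Consequently $\bar\lambda+h\in\partial\Phi(Y)$. Moreover, $Y$ is orthogonal to every such $h$, which proves the first claim.

Now let $T$ be a linearization with range $W$, and suppose also that $h\perp W$. The variable $\theta=\bar\lambda+h$ lies in $\operatorname{dom}\Phi^*$ and is therefore nonnegative. By (6),

$$g(x)+\langle\theta,G(x)\rangle\ge g(x)+\langle\theta,Y\rangle+\langle\bar\lambda,T(x-\bar x)\rangle\ge g(\bar x)+\langle\theta,Y\rangle$$

for all $x\in\mathcal X_{\rm ad}$. Hence $\theta\in\mathfrak S$. The same is true of $\bar\lambda-h$, so $h\in\mathcal H$.

Set $e_j=(\pi_{k_j}-\bar\lambda)1_B$. The Hahn–Banach theorem and Lemmas 1 and 2 yield

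$$c\operatorname{dist}_{L^1(B)}(e_j,W+\mathbb R)=\sup\{\langle e_j,h\rangle\mid|h|\le c1_B,\ \mathbb E[h]=0,\ h\perp W\}\to0.$$

Thus $e_j-w_j-c_j\to0$ in $L^1(B)$ for some $w_j\in W$ and $c_j\in\mathbb R$. If the constants belong to the closure of $W$ in $L^1(B)$, we absorb $c_j$ into $w_j$. Otherwise some element of $L^\infty(B)$ annihilates $W$ but not the constants. Testing with it and using $e_j\rightharpoonup0$ gives $c_j\to0$. In both cases the last condition in (7) holds.

Finally, $\|e_j\|_1\to\mathbb E[\rho1_B]>0$, so (7) holds after dropping finitely many terms. The $e_j$ are bounded below because $\pi_k\ge0$ and $\bar\lambda$ is bounded on $B$. They are uniformly bounded if $\operatorname{dom}\Phi^*$ is. □

**Theorem 2** *Let Assumptions 1–3 hold, let $\Phi$ be law invariant, and suppose one of the following conditions holds:*

- *(a) $\mathbb P(Y=s)=0$ for every $s\in\mathbb R$;*
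- *(b) $\mathcal X=\mathbb R^n$ and $G(x)(\omega)=\mathsf G(x,\omega)$, where $\mathsf G(\cdot,\omega)$ is finite and convex for every $\omega$;*
- *(c) $G$ is Gâteaux differentiable at $\bar x$, and every element of the range of $G'(\bar x)$ is Gaussian or constant.*

*Then $\|\lambda_k-\bar\lambda\|_q\to0$ for all $1\le q<2$. If $\{\theta^2\mid\theta\in\operatorname{dom}\Phi^*\}$ is uniformly integrable, then $\|\lambda_k-\bar\lambda\|\to0$.*

*Proof* The sequence is bounded in $L^2$. By interpolation and Vitali's theorem, it suffices to prove convergence in $L^1$. Under (a), this follows at once from Theorem 1.

Under (b), the sum rule and (1) provide a subgradient $\zeta$ of $\langle\bar\lambda,G(\cdot)\rangle$ at $\bar x$ such that $g(x)-g(\bar x)+\zeta\cdot(x-\bar x)\ge0$ on $\mathcal X_{\rm ad}$. A subgradient of a finite expectation of convex functions on $\mathbb R^n$ is the expectation of a measurable selection of subgradients [19, Ch. 7]. Hence $\zeta=\mathbb E[\bar\lambda a]$ with $a(\omega)\in\partial_x\mathsf G(\bar x,\omega)$. Since $a\cdot d\le G(\bar x+d)-Y$ for all $d$, the components of $a$ belong to $\mathcal Y$, and $Td:=a\cdot d$ is a linearization of finite rank. Its range cannot oscillate. Indeed, the $w_j$ in (7) would be weakly null in a finite-dimensional subspace of $L^1(B)$, and hence norm null.

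Under (c), suppose (7) holds for the range $W$ of $G'(\bar x)$, with $e_j\ge-C$. The elements of $\overline W$ are jointly Gaussian. The $w_j$ are bounded in $L^1(B)$, so their means and variances are bounded; otherwise $|w_j|\to\infty$ in probability along a subsequence. We may therefore assume that $w_j\rightharpoonup w\in\overline W$ and $\|w_j\|\to s$, where $s>0$ by (7). The Gaussian variable $w$ vanishes on $B$, so $w=0$.

It follows that $\mathbb E[w_j]\to0$ and that the covariance of $w_j$ with each fixed $w_i$ tends to zero. Approximating $\mathbb E[1_B\mid w_1,w_2,\dots]$ in $L^1$ by bounded continuous functions of finitely many $w_i$, we obtain

$$\mathbb P(B\cap\{w_j<-C-1\})\to\mathbb P(B)\,\mathbb P(sN<-C-1)>0,$$

where $N$ is standard normal. This contradicts $\mathbb E[|e_j-w_j|1_B]\to0$. □

**Remark 1** Uniform integrability holds whenever the envelope is bounded in $L^p$ for some $p>2$. This covers $\mathbb E[(X)_+]$, and hence the four risk models of [13, Sect. 5.1] whenever the resulting problem is convex. The $L^q$ statement needs no such bound. It applies to higher moment risk measures, and to almost sure or increasing convex order constraints that admit a multiplier in $\mathcal Y$.

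**Remark 2** For a law-invariant support function, the first claim of Theorem 1 uses only that $\lambda_k\in\mathfrak A$ converges weakly to an element of $\partial\Phi(Y)$. It therefore applies to the multiplier subsequences extracted for nonconvex problems in the proof of [13, Th. 3]. These converge in $L^1$ whenever the limiting loss has a continuous distribution.

## 5 Failure of Strong Convergence.

In this section, $\Phi$ is the support function of an envelope $\mathfrak A$ of diameter $\Delta$. We fix an arbitrary sequence $\bar r_k\ge\underline r$ and call the penalties *admissible* if $\underline r\le r_k\le\bar r_k$. They may be chosen adaptively. For example, a geometric sequence $\bar r_k$ accommodates the update in [13, Alg. 2].

We say that Algorithm 1 *fails from* $p\in\mathfrak A$ if there is $\tau>0$ with the following property. In every run with admissible penalties and $\|\lambda_0-p\|+\sum_k\epsilon_k\le\tau$, no subsequence of $\{\lambda_k\}$ converges in norm. It *fails in probability* if no subsequence even converges in probability.

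### 5.1 Steering the Iterates.

The exact proximal point iterates for a convex function $f$ on $\mathfrak A$ satisfy

$$\|\theta_{k+1}-p\|^2\le\|\theta_k-p\|^2+2r_k\big(f(p)-f(\theta_{k+1})\big)\qquad\forall\,p\in\mathfrak A.\tag{8}$$

Projected gradient iterates with unit step size satisfy (8) with $r_k=1$ if $\nabla f$ is 1-Lipschitz [6, Lem. 2.3]. This inequality alone lets us steer the iterates along a given path.

**Lemma 4** *Let $\varphi_0,\varphi_1,\ldots:\mathfrak A\to[0,\infty)$ be convex, continuous and bounded, and let $S_n$ be the set of common zeros of $\varphi_0,\dots,\varphi_n$. Suppose that $p_n\in S_n$ for $n\ge1$ and that, for some $\eta>0$,*

$$\sum_{n\ge1}\gamma_n\le\eta,\qquad\gamma_n:=\sup_{\theta\in S_n}\big\{\|\theta-p_{n+1}\|^2-\|\theta-p_n\|^2\big\}.$$

*Then there are weights $\alpha_n>0$, which may be taken below any prescribed positive sequence, and indices $n(k)\to\infty$ with the following properties. The function $f:=\varphi_0+\sum_{n\ge1}\alpha_n\varphi_n$ is continuous and has minimum value zero. Every sequence in $\mathfrak A$ that starts at $\theta_0=p_1$ and satisfies (8) with admissible penalties obeys*

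$$\|\theta_k-p_{n(k)}\|^2\le3\eta\qquad\forall\,k\ge1.$$

*Proof* Denote by $A_n(\theta)$ the continuous affine function in the definition of $\gamma_n$, and note that $\gamma_n\ge A_n(p_n)\ge0$. Set $k_0=0$. Given $k_{n-1}$, choose $\alpha_n>0$ as small as desired and such that

$$\alpha_n\Big(1+2\sum_{k<k_{n-1}}\bar r_k\Big)\sup_{\mathfrak A}\varphi_n\le2^{-n}\eta.\tag{9}$$

The function $f_n=\varphi_0+\sum_{m=1}^n\alpha_m\varphi_m$ is weakly lower semicontinuous with zero set $S_n$. By weak compactness of $\mathfrak A$, there is $\tau_n>0$ such that

$$f_n(\theta)\le\tau_n\quad\Longrightarrow\quad A_n(\theta)\le\gamma_n+2^{-n}\eta.\tag{10}$$

Choose $k_n>k_{n-1}$ with $\Delta^2/(2\underline r k_n)\le\tau_n$, and put $n(k)=n$ for $k_{n-1}<k\le k_n$.

The series defining $f$ converges uniformly. The sets $S_n$ are nested, nonempty and weakly compact, so $f$ has a zero. Taking $p=\theta_k$ in (8) shows that $f(\theta_k)$ is nonincreasing. Taking for $p$ a zero of $f$ and summing then gives $f(\theta_k)\le\Delta^2/(2\underline rk)$. In particular, (10) applies to $\theta_{k_n}$.

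Between steps $k_{n-1}$ and $k_n$, (8) and (9) show that $\|\theta_k-p_n\|^2$ increases by at most

$$2f(p_n)\sum_{k<k_n}\bar r_k\le\sum_{m>n}2^{-m}\eta=2^{-n}\eta.$$

Replacing $p_n$ by $p_{n+1}$ at step $k_n$ adds at most $\gamma_n+2^{-n}\eta$. These increments sum to at most $3\eta$. □

Our paths consist of quarter circles. Given $\kappa\in(0,1]$, choose integers $N_j\ge2^j/\kappa$. Enumerate the pairs $(j,i)$ with $j\ge1$ and $0\le i<N_j$ lexicographically by $n=1,2,\dots$, and call the indices with a given $j$ the $j$th *arc*. For a sequence $e=\{e_j\}\subset\mathcal Y$, set

$$e[n]:=\cos\Big(\frac{i\pi}{2N_j}\Big)e_j+\sin\Big(\frac{i\pi}{2N_j}\Big)e_{j+1},\qquad De[n]:=e[n]-e[n+1].$$

Sine and cosine are monotone on $[0,\pi/2]$. Hence, for every seminorm $|\cdot|$,

$$\max_{n\in\text{arc }j}|e[n]|\le|e_j|+|e_{j+1}|,\qquad\sum_{n\in\text{arc }j}|De[n]|\le|e_j|+|e_{j+1}|.\tag{11}$$

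If the $o_j$ are orthogonal with common norm $t$, then $\|o[n]\|=t$, and for $n$ in arc $j$,

$$\langle o[n],Do[n]\rangle=t^2\Big(1-\cos\frac\pi{2N_j}\Big)\le\frac{2t^2}{N_j^2},\qquad\langle o[m],Do[n]\rangle\le0\quad\forall\,m>n.\tag{12}$$

For the last inequality, there are three cases. On the same arc, $o[m]$ makes a smaller angle with $o[n+1]$ than with $o[n]$. On the next arc, only the nonpositive $o_{j+1}$-coefficient of $Do[n]$ contributes. On later arcs, the product is zero.

We detect failure as follows. Suppose that, for some $\hat\lambda\in\mathcal Y$,

$$u_k\rightharpoonup0,\qquad\|u_k\|\to t>0,\qquad\|\lambda_k-\hat\lambda-u_k\|\le3t/4.\tag{13}$$

Then $\liminf_k\langle\lambda_k-\hat\lambda,u_k\rangle\ge t^2/4$, which excludes a norm convergent subsequence. If the $u_k$ are uniformly bounded, it also excludes a subsequence converging in $L^1$, and hence one converging in probability.

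### 5.2 Bound-Constrained Problems.

Consider strongly convex problems with an affine loss,

$$\min_{x\in\ell^2,\ x\ge0}\Big\{\frac12\|x\|_{\ell^2}^2+\sum_nc_nx_n+\Phi\Big(Y+\sum_nx_na_n\Big)\Big\},\qquad\sum_n\big(c_n^2+\|a_n\|^2\big)<\infty.\tag{14}$$

They satisfy Assumptions 1–3 as well as the hypotheses of [13, Th. 2].

**Proposition 1** *Let $Y\in\mathcal Y$, $\mathfrak F:=\partial\Phi(Y)$ and $\hat\lambda\in\mathfrak F$, and put $|X|_{\mathfrak F}:=\sup_{\theta\in\mathfrak F}|\langle\theta-\hat\lambda,X\rangle|$. Let $W\subseteq\mathcal Y$ be a subspace, and suppose that $e_j\in\mathcal Y$ and $w_j\in W$ satisfy*

$$\hat\lambda+2e_j\in\mathfrak F,\qquad e_j\rightharpoonup0,\qquad\|e_j\|\to t>0,\qquad|e_j-w_j|_{\mathfrak F}\to0.$$

*Then there is a problem (14), with $a_n\in W$ and solution $\bar x=0$, on which Algorithm 1 fails from some $p\in\mathfrak F$. It fails in probability if the $e_j$ are uniformly bounded. If the $e_j=w_j$ are orthogonal with equal norms, one can take $p=\hat\lambda+e_1$.*

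*Proof* Fix $\kappa\in(0,1]$. Below, $C$ depends only on $t$ and $\Delta$. By passing to a subsequence and orthogonalizing, we find orthogonal $o_j$ of norm $t$ such that

$$\|e_j-o_j\|\le2^{-j}\kappa,\qquad|e_j-w_j|_{\mathfrak F}\le2^{-j}\kappa.$$

In the last case of the statement, no subsequence is needed. Define

$$p_n=\hat\lambda+e[n],\qquad b_n=Dw[n]\in W,\qquad\delta_n=\sup_{m\ge n}\langle e[m],b_n\rangle.$$

We have $p_n\in\mathfrak F$ by convexity, and $\delta_n\ge0$ because $e[m]\rightharpoonup0$. For $m\ge n$,

$$\langle e[m],b_n\rangle\le\langle o[m],Do[n]\rangle+\|(e-o)[m]\|\,\|Do[n]\|+\Delta\|D(e-o)[n]\|+|D(w-e)[n]|_{\mathfrak F}.$$

By (11) and (12), the sum of $\delta_n$ over arc $j$ is at most $C2^{-j}\kappa$. Thus $\sum_n\delta_n\le C\kappa$.

We apply Lemma 4 with

$$\varphi_0(\theta)=\Phi(Y)-\langle\theta,Y\rangle,\qquad\varphi_n(\theta)=\tfrac12\big(\langle\theta-\hat\lambda,b_n\rangle-\delta_n\big)_+^2.$$

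The definition of $\delta_n$ ensures that $p_m\in S_m$ for all $m$. For $\theta\in S_n\subseteq\mathfrak F$,

$$\begin{aligned}\|\theta-p_{n+1}\|^2-\|\theta-p_n\|^2&=2\langle\theta-\hat\lambda,De[n]\rangle+\|e[n+1]\|^2-\|e[n]\|^2\\&\le2\delta_n+2|D(e-w)[n]|_{\mathfrak F}+\|e[n+1]\|^2-\|e[n]\|^2.\end{aligned}$$

The last two terms telescope to $t^2-\|e_1\|^2\le C\kappa$. Hence $\sum_n\gamma_n\le C\kappa\le\eta:=t^2/48$ for small $\kappa$.

Take the weights from Lemma 4 small enough that

$$a_n=-\sqrt{\alpha_n}\,b_n,\qquad c_n=\sqrt{\alpha_n}\big(\langle\hat\lambda,b_n\rangle+\delta_n\big)$$

are square summable. Minimizing the Lagrangian of (14) coordinatewise gives $v=\Phi(Y)-f$ on $\mathfrak A$. Its maximum $\Phi(Y)$ equals the objective value at zero, so $\bar x=0$.

Given a run with admissible penalties, let $\theta_k$ be the exact proximal point iterates from $p_1$ with the same penalties. Lemma 4 gives $\|\theta_k-p_{n(k)}\|\le t/4$. Lemma 1 and nonexpansiveness give

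$$\|\lambda_k-\theta_k\|\le\|\lambda_0-p_1\|+\sum_i\epsilon_i.\tag{15}$$

With $p=p_1$ and $\tau=t/4$, we obtain (13) for $u_k=e[n(k)]$. □

**Theorem 3** *Fix any bounds $\underline r$ and $\bar r_k$ on the penalties.*

1. *If $\mathfrak A$ is norm compact, the multipliers converge in norm on every problem satisfying Assumptions 1–3. Otherwise, Algorithm 1 fails from some point on a problem (14).*
2. *If $\Phi$ is a finite law-invariant coherent risk measure other than the mean, Algorithm 1 fails in probability from the constant density $1$ on a problem (14).*
3. *Let $\Phi(X)=\mathbb E[(X)_+]$ and let $W\subseteq\mathcal Y$ be a closed subspace. Consider all problems satisfying Assumptions 1–3 for which $G'(\bar x)$ exists and has range in $W$. The multipliers converge in norm in every run on every such problem if and only if $W$ oscillates boundedly on no event.*

*Proof* For part 1, weak and norm convergence agree on a norm compact set. If $\mathfrak A$ is not compact, there are $\theta_j\in\mathfrak A$ with $\theta_j\rightharpoonup\hat\lambda$ and $\|\theta_j-\hat\lambda\|\to2t>0$. Apply Proposition 1 with $Y=0$, $W=\mathcal Y$ and $e_j=w_j=(\theta_j-\hat\lambda)/2$.

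For part 2, $\mathfrak A$ contains a density $\theta\ne1$. Put $3t=\mathbb E[(\theta-1)_+]$. By (2) and (3), $1+h\in\mathfrak A$ whenever $\mathbb E[h]=0$ and $|h|\le3t$. Let the $e_j=w_j$ be independent and equal to $\pm t$ with equal probabilities. Apply Proposition 1 with $Y=0$, $W=\mathcal Y$ and $\hat\lambda=1-e_1$.

For part 3, we have $\mathfrak A=\{0\le\theta\le1\}$, so sufficiency follows from Theorem 1. Conversely, suppose $W$ oscillates boundedly on $B$. After scaling and passing to a subsequence, (7) holds with $|e_j|\le1/4$ and $\|e_j\|\to t>0$. Take $Y=-1_{\Omega\setminus B}$ and $\hat\lambda=\frac121_B$. Then $\mathfrak F=\{0\le\theta\le1_B\}$ and $|X|_{\mathfrak F}=\frac12\mathbb E[|X|1_B]$, so Proposition 1 applies. □

### 5.3 Unconstrained Problems.

The constraint $x\ge0$ can be removed by using the lower bound in the envelope to create slack variables. Suppose that, for some $0\le m_0<\mu<m_1$,

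$$\{\theta\mid m_0\le\theta\le m_1,\ \mathbb E[\theta]=\mu\}\subseteq\mathfrak A\subseteq\{\theta\mid\theta\ge m_0\}.\tag{16}$$

This holds for the expected positive part and for the average value-at-risk $\mathrm{AVaR}_\beta$, whose envelope is $\{0\le\theta\le(1-\beta)^{-1},\ \mathbb E[\theta]=1\}$.

**Theorem 4** *Let (16) hold and fix any bounds on the penalties. There are a Hilbert–Schmidt operator $K:\mathcal Y\to\ell^2$ of norm at most one, $y\in K\mathfrak A$ and $p\in\mathfrak A$ such that Algorithm 1 fails in probability from $p$ on*

$$\min_{x\in\ell^2}\Big\{\frac12\|x\|_{\ell^2}^2-(y,x)_{\ell^2}+\Phi(K^*x)\Big\}.$$

*Likewise, the projected Landweber iterates*

$$\theta_0=p,\qquad\theta_{k+1}=\mathbf P_{\mathfrak A}\big(\theta_k-K^*(K\theta_k-y)\big)$$

*have no subsequence that converges in probability. If $\mathcal Y$ is separable, $K$ can be chosen injective.*

*Proof* We may assume $\underline r\le1\le\bar r_k$. Partition $\Omega$ into events $\Omega_0$, $B_n$ and $B_n'$ of positive probability, with $\mathbb P(B_n)=\mathbb P(B_n')$. Let $\hat\lambda$ equal $m_0$ on $\bigcup_nB_n$ and a constant $\mu'$ elsewhere, chosen so that $\mathbb E[\hat\lambda]=\mu$. If $\bigcup_nB_n$ is small enough, then $[\mu'-3\varrho,\mu'+3\varrho]\subset[m_0,m_1]$ for some $\varrho>0$.

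Let the $o_j$ vanish off $\Omega_0$ and, conditionally on $\Omega_0$, be independent and equal to $\pm\varrho$ with equal probabilities. Write $t=\|o_j\|$ and $\chi_n=1_{B_n}-1_{B_n'}$. All the $o_j$ and $\chi_n$ are mutually orthogonal and have mean zero. For $0<\kappa\le\min\{1,\varrho,t/4\}$, put

$$b_n=Do[n],\qquad\delta_n=\langle o[n],b_n\rangle,\qquad s_{n,l}=\begin{cases}\delta_n-\langle o[l],b_n\rangle&\text{if }l\ge n,\\0&\text{if }l<n.\end{cases}$$

By (12), $s_{n,l}\ge0$ and $\sum_n\delta_n\le2t^2\kappa$. For fixed $n$, the sequence $l\mapsto s_{n,l}$ starts at zero and eventually equals $\delta_n$. It thus has finite total variation $V_n$. Choose $q_n>0$ with $q_nV_n\le2^{-n}\kappa$, and define

$$d_l=\sum_nq_ns_{n,l}\chi_n,\qquad p_l=\hat\lambda+o[l]+d_l.$$

Then $\|d_l\|_\infty\le\kappa$ and $\sum_l\|d_{l+1}-d_l\|\le\kappa$. Since $d_l\ge0$ on each $B_n$, (16) shows that $p_l\in\mathfrak A$.

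Consider the affine functions

$$\psi_n(\theta)=\langle\theta-\hat\lambda,b_n\rangle+q_n^{-1}\mathbb E[\theta-m_0\mid B_n]-\delta_n=:\langle\theta,a_n\rangle-c_n,\tag{17}$$

where each $a_n$ is bounded. Set $\varphi_0=0$ and $\varphi_n=\psi_n^2/2$. For $l\ge n$ we have $\psi_n(p_l)=\langle o[l],b_n\rangle+s_{n,l}-\delta_n=0$, so $p_l\in S_l$. If $\theta\in S_n$, then $\theta\ge m_0$ implies $\langle\theta-\hat\lambda,b_n\rangle\le\delta_n$. Using $\|p_l-\hat\lambda\|^2=t^2+\|d_l\|^2$, we obtain

$$\gamma_n\le2\delta_n+2\Delta\|d_{n+1}-d_n\|+\|d_{n+1}\|^2-\|d_n\|^2.$$

Hence $\sum_n\gamma_n\le t^2/48$ for small $\kappa$. With sufficiently small weights from Lemma 4, define

$$K\theta=(\sqrt{\alpha_n}\langle\theta,a_n\rangle)_n,\qquad y=(\sqrt{\alpha_n}\,c_n)_n,\qquad p=p_1.$$

On $\mathfrak A$ we have $-v=f=\frac12\|K\cdot-y\|_{\ell^2}^2$, and $y\in K\mathfrak A$ because $\min f=0$. Both the exact proximal point iterates and the Landweber iterates satisfy (8), so they stay within $t/4$ of $p_{n(k)}$. By (15) with $\tau=t/4$ and the bound $\|d_l\|\le t/4$, criterion (13) holds with $u_k=o[n(k)]$.

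For injectivity, extend $\{o_j\}\cup\{\chi_n\}$ to an orthogonal basis $\{\zeta_i\}$ and let $p_\infty=\hat\lambda+\sum_nq_n\delta_n\chi_n$. There are increasing indices $l_i$ with $\langle p_l-p_\infty,\zeta_i\rangle=0$ for $l\ge l_i$. Before applying Lemma 4, add $\frac12\langle\theta-p_\infty,\zeta_i\rangle^2$ to $\varphi_{l_i}$. This preserves $p_l\in S_l$ and does not increase any $\gamma_n$. The corresponding additional rows make $K$ injective. □

This example can be realized as a standard control problem.

**Corollary 1** *Let $\beta\in(0,1)$ and $\nu>0$, and fix any bounds on the penalties. On a suitable atomless probability space, there is a bounded random source $\xi$ with smooth realizations such that Algorithm 1 fails in probability, from some initial density, on*

$$\min_{z\in L^2(0,\pi)}\Big\{\mathrm{AVaR}_\beta\Big(\frac12\int_0^\pi u^2\Big)+\frac\nu2\int_0^\pi z^2\Big\},\qquad-u''=z+\xi,\quad u(0)=u(\pi)=0.$$

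*Proof* Let $\phi_n$, $n\ge0$, be the normalized Dirichlet eigenfunctions, with eigenvalues $(n+1)^2$, and put $h_n=(1+\nu(n+1)^4)^{-1}$. Using (17), set

$$Z_n=\sqrt{\alpha_n/h_n}\,(a_n-c_n),\qquad n\ge1,$$

with weights so small that $|Z_n|\le2^{-n}$. Adjoin to $\Omega$ an independent symmetric sign $\varsigma$, and let

$$Z_0=\varsigma\Big(1-\sum_{n\ge1}Z_n^2\Big)^{1/2},\qquad\xi=\sum_{n\ge0}(n+1)^2Z_n\phi_n.$$

Since $\sum_{n\ge0}Z_n^2=1$ and $\mathbb E[\theta]=1$ on the envelope, minimizing over $z$ gives

$$v(\theta)=\frac12-\frac{h_0}2\langle\theta,Z_0\rangle^2-\frac12\sum_{n\ge1}\alpha_n\psi_n(\theta)^2.$$

Both $v$ and the envelope are invariant under $\varsigma\mapsto-\varsigma$. By uniqueness of proximal points, the exact iterates from $p_1$ do not depend on $\varsigma$. For such variables $\langle\theta,Z_0\rangle=0$, so these iterates coincide with those in the proof of Theorem 4. The claim follows from (15) and (13). □

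### 5.4 The Role of Law Invariance.

Neither condition (a) nor condition (b) of Theorem 2 suffices without law invariance.

**Proposition 2** *Fix any bounds on the penalties. There is a coherent risk measure with a uniformly bounded envelope, and a problem with one feasible decision and a uniformly distributed loss, on which Algorithm 1 fails in probability from some initial density.*

*Proof* Let $Y$ be uniform on $[-\sqrt3,\sqrt3]$, and let $o_j=\pm1/8$ be symmetric, with all these variables independent. Let $\mathfrak U$ be the closed convex hull of $\{1+2o_j\}$, and put $\bar s=\min\{1/4,\underline r/2\}$.

Carry out the proof of Proposition 1 for the envelope $\mathfrak U$, with zero offset, $\hat\lambda=1$, $e_j=w_j=o_j$, and penalty bounds $\underline r/2$ and $\bar r_k+1$. With small weights, it produces a continuous convex function $f:\mathfrak U\to[0,\bar s]$. The set

$$\mathfrak A=\{\theta-sY\mid\theta\in\mathfrak U,\ f(\theta)\le s\le\bar s\}$$

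is closed and convex and consists of uniformly bounded densities.

Take $G\equiv Y$, and write the iterates from $p_1-\bar sY$ as $\lambda_k=\theta_k-s_kY$. Since $\|Y\|=1$ and $Y\perp\mathfrak U$, testing the projection inequality with $p-f(p)Y$ gives

$$\langle\theta_k-\theta_{k+1},p-\theta_{k+1}\rangle\le r_k'\big(f(p)-s_{k+1}\big)\le r_k'\big(f(p)-f(\theta_{k+1})\big)\qquad\forall\,p\in\mathfrak U,$$

where $r_k'=r_k+s_{k+1}-s_k\in[\underline r/2,\bar r_k+1]$. This implies (8) with penalties $r_k'$. Hence $\|\theta_k-1-o[n(k)]\|\le t/4$ with $t=1/8$, and so $\langle\lambda_k-1,o[n(k)]\rangle\ge3t^2/4$. By (15), this product remains at least $t^2/2$ for every run within tolerance $\tau=t/4$. As after (13), no subsequence converges in probability. □

## 6 Rates of Convergence.

Let $\sigma:[0,1]\to[0,\infty)$ be nondecreasing with integral one, and let $M:=\sigma(1)-\sigma(0)>0$. The associated spectral risk measure is $\Phi(X)=\int_0^1\sigma(u)F_X^{-1}(u)\,\mathrm du$, where $F_X$ is the distribution function of $X$. Its envelope is $\{\theta\mid\theta\preceq\sigma(U)\}$ with $U$ uniform on $[0,1]$; see [19, Ch. 6]. In particular, any two of its elements differ by at most $M$ almost surely. We write $R_k:=r_0+\dots+r_{k-1}$.

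**Theorem 5** *Let Assumptions 1 and 3 hold for this $\Phi$. Suppose that $Y$ has a density bounded by $\bar p$, that $\lambda_0\in\mathfrak A$, and that $\epsilon_k=0$ for all $k$. Then, for $k\ge1$,*

$$\|\lambda_k-\bar\lambda\|^2\le\frac{12\bar pM^3}{R_k},\qquad\|\lambda_k-\bar\lambda\|_1\le\frac{24\bar pM^2}{R_k},\qquad v(\bar\lambda)-v(\lambda_k)\le\frac{72\bar pM^3}{R_k^2}.$$

*If $g$ is strongly convex with modulus $\nu$, then $\|x_k-\bar x\|_{\mathcal X}\le12(\bar pM^3/\nu)^{1/2}/R_k$.*

*Suppose, in addition to the first set of hypotheses, that $\Phi=\mathrm{AVaR}_\beta$ with $\beta\in(0,1)$, that $\Omega=(0,1)^d$ with Lebesgue measure, that $\lambda_0=1$, and that the $G(x_k)$ are uniformly Lipschitz on $\Omega$. Then $\liminf_kR_k\|\lambda_k-\bar\lambda\|^2>0$.*

*Proof* Let $s=\sigma\circ F_Y$, let $\psi$ be a primitive of $s$, and put $\lambda^\star=s(Y)\in\mathfrak A$. Every $\theta\in\mathfrak A$ satisfies $\theta\preceq\lambda^\star$. For $|h|\le\delta$, the Fenchel–Young inequality therefore gives

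$$\begin{aligned}\langle\theta,Y+h\rangle&\le\mathbb E[\psi(Y+h)+\psi^*(\lambda^\star)]=\langle\lambda^\star,Y\rangle+\mathbb E[\psi(Y+h)-\psi(Y)]\\&\le\langle\lambda^\star,Y+h\rangle+\delta\,\mathbb E[s(Y+\delta)-s(Y-\delta)]\le\langle\lambda^\star,Y+h\rangle+2\bar pM\delta^2.\end{aligned}$$

Taking $h=\delta\operatorname{sign}(\theta-\lambda^\star)$ and optimizing over $\delta$ yields

$$\langle\lambda^\star-\theta,Y\rangle\ge\frac{\|\theta-\lambda^\star\|_1^2}{8\bar pM}.\tag{18}$$

Thus $\partial\Phi(Y)=\{\lambda^\star\}$ and $\bar\lambda=\lambda^\star$. Set

$$C=8\bar pM^3,\qquad u_k=\|\lambda_k-\bar\lambda\|^2,\qquad d_k=M\|\lambda_k-\bar\lambda\|_1,\qquad\Gamma_k=v(\bar\lambda)-v(\lambda_k).$$

We have $u_k\le d_k$. Since $v(\theta)\le\ell(\bar x,\theta)$, (18) gives $d_k^2\le C\Gamma_k$. The supergradient inequality at $\lambda_{k+1}=\pi_k$ gives

$$r_k\Gamma_{k+1}\le\langle\lambda_k-\lambda_{k+1},\lambda_{k+1}-\bar\lambda\rangle\le\min\{d_{k+1},(u_k-u_{k+1})/2\}.\tag{19}$$

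The first bound implies $d_{k+1}\le C/r_k$ and $\Gamma_{k+1}\le C/r_k^2$. The second implies $u_k\ge u_{k+1}(1+2r_ku_{k+1}/C)$. As $r_ku_{k+1}\le C$, we obtain $1/u_{k+1}\ge1/u_k+2r_k/(3C)$ whenever $u_{k+1}>0$. Hence $u_k\le3C/(2R_k)$.

The gaps $\Gamma_k$ are nonincreasing. Let $i$ be the first index with $R_i\ge R_k/3$. If $R_i\le2R_k/3$, then summing (19) gives $\Gamma_k\le u_i/(2(R_k-R_i))\le9C/R_k^2$. Otherwise $r_{i-1}>R_k/3$, and $\Gamma_k\le\Gamma_i\le9C/R_k^2$. In either case $d_k\le3C/R_k$. For strongly convex $g$, Lemma 1 yields

$$\frac\nu2\|x_k-\bar x\|_{\mathcal X}^2\le\ell(\bar x,\lambda_k)-\ell(x_k,\lambda_k)\le\Gamma_k.$$

This proves the upper bounds.

For the lower bound, $\bar\lambda=M1_A$ with $\mathbb P(A)=1-\beta$. The projection onto $\mathfrak A$ subtracts a constant and truncates to $[0,M]$. If $\Lambda$ is a common Lipschitz constant of the $G(x_k)$, then $\lambda_k$ is $\Lambda R_k$-Lipschitz by induction.

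Let $\tilde\lambda_k$ be the truncation of $\lambda_k$ to $[M/3,2M/3]$. It converges in $L^1$ to a nonconstant function, so the Poincaré inequality gives $\|\nabla\tilde\lambda_k\|_1\ge c>0$ for large $k$. This gradient vanishes a.e. outside the event $\{M/3<\lambda_k<2M/3\}$. The event therefore has probability at least $c/(\Lambda R_k)$, and on it $|\lambda_k-\bar\lambda|\ge M/3$. □

**Remark 3** The update in [13, Alg. 2] increases the penalty whenever $\|\lambda_{k+1}-\lambda_k\|$ exceeds a geometrically decreasing tolerance. If this happened only finitely often, the multipliers would converge R-linearly. The lower bound rules this out. Under its hypotheses, the update therefore sends $r_k$ to infinity when the iteration is continued indefinitely.

## 7 Conclusions and Outlook.

For convex problems with a law-invariant risk functional, the multipliers of the primal-dual algorithm can keep oscillating only if the optimal loss has an atom on which the linearized loss can also oscillate. This yields convergence in $L^q$, $q<2$, for finite-dimensional decisions, continuously distributed optimal losses and Gaussian derivatives. Under uniform integrability it yields convergence in norm. The obstruction does occur, already in a linear-quadratic elliptic control problem, so the weak convergence in [13, Th. 2] cannot be upgraded without further assumptions.

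Two questions are not settled here. First, Lemma 3 controls oscillation but not concentration, so we make no general claim about $L^2$ convergence without uniform integrability. Second, Lemma 2 relies on convexity. For nonconvex problems, we have only the subsequential statement in Remark 2.

## References

1. H. Antil, D. P. Kouri, D. Ridzal, and T. M. Surowiec, *RALES: A risk-averse augmented Lagrangian equality-constrained SQP method*, arXiv:2611.13201, 2026.
2. J.-P. Aubin and I. Ekeland, *Applied Nonlinear Analysis*, Wiley, New York, 1984.
3. J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal., 28 (1978), pp. 369–376.
4. H. H. Bauschke and J. M. Borwein, *On the convergence of von Neumann's alternating projection algorithm for two sets*, Set-Valued Anal., 1 (1993), pp. 185–212.
5. H. H. Bauschke and T. T. Tung, *A family of alternating projection examples whose Cesàro means fail to converge strongly*, arXiv:2611.14829, 2026.
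6. A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.
7. F. Bellini, P. Koch-Medina, C. Munari, and G. Svindland, *Law-invariant functionals on general spaces of random variables*, SIAM J. Financial Math., 12 (2021), pp. 318–341.
8. H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math., 29 (1978), pp. 329–345.
9. B. Eicke, *Iteration methods for convexly constrained ill-posed problems in Hilbert space*, Numer. Funct. Anal. Optim., 13 (1992), pp. 413–429.
10. O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., 29 (1991), pp. 403–419.
11. H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., 57 (2004), pp. 35–61.
12. D. P. Kouri and T. M. Surowiec, *Epi-regularization of risk measures*, Math. Oper. Res., 45 (2020), pp. 774–795.
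13. D. P. Kouri and T. M. Surowiec, *A primal-dual algorithm for risk minimization*, Math. Program., 193 (2022), pp. 337–363.
14. J.-J. Moreau, *Un cas de convergence des itérées d'une contraction d'un espace hilbertien*, C. R. Acad. Sci. Paris Sér. A, 286 (1978), pp. 143–144.
15. F. Pörner and D. Wachsmuth, *An iterative Bregman regularization method for optimal control problems with inequality constraints*, Optimization, 65 (2016), pp. 2195–2215.
16. J. Preininger and P. T. Vuong, *On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions*, Comput. Optim. Appl., 70 (2018), pp. 221–238.
17. R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976), pp. 97–116.
18. R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.
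19. A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, 2nd ed., SIAM, Philadelphia, 2014.
20. A. Visintin, *Strong convergence results related to strict convexity*, Comm. Partial Differential Equations, 9 (1984), pp. 439–466.
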